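\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cube}{\{-1,1\}^n}
\newcommand{\dt}{\,d\tau}
\newcommand{\relu}{\operatorname{ReLU}}

\title{Tolerance to input noise is equivalent to small bottom weights\\ in networks with ReLU gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential lower bounds of Mukherjee and Basu for ReLU circuits over Boolean inputs restrict the weights of the bottom layer and leave all other weights free. We ask whether a bound on the bottom weights alone corresponds to anything in the input-output behaviour of a circuit. It corresponds to tolerance of analog noise. Call a circuit $\delta$-tolerant if its Boolean output does not change when each of its $n$ input bits is moved by at most $\delta$. It is easy to get tolerance $\Omega(1/(nW))$ from integer bottom weights of magnitude $W$. We prove the converse, with no increase in depth, for circuits of $s$ ReLU or LTF gates with arbitrary real weights.
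\begin{itemize}
\item At every depth $d\ge3$, a $\delta$-tolerant circuit can be replaced by one of size $O(s^2n)$ with integer bottom weights of magnitude $O(s^2n^2/\delta)$.
\item At depth two, which is the main case, for every fixed $\epsilon>0$ it can be replaced by one of size $\mathrm{poly}(s,n)$ with integer bottom weights of magnitude $\mathrm{poly}(s,n)\,\delta^{-1-\epsilon}$. The size bound does not depend on $\delta$, and the exponent of $1/\delta$ cannot be brought below $1$.
\end{itemize}
In particular, networks with one hidden layer, polynomial size and inverse polynomial tolerance compute exactly the class LTF-of-MAJ.
\end{abstract}

\section{Introduction}

A neural network that computes a Boolean function is still an analog device: it returns an answer at every point of $\R^n$. Boolean circuit complexity ignores the answers off the hypercube, and classifies networks by their depth, their size and the magnitude of their weights. We show that one of the usual conditions on the weights is equivalent to a condition on the ignored answers.

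For an affine function $\ell(z)=\langle w,z\rangle+b$, a \emph{ReLU gate} outputs $\max\{0,\ell(z)\}$, and a linear threshold or \emph{LTF gate} outputs $1$ if $\ell(z)\ge0$ and $-1$ otherwise. Mukherjee and Basu \cite{MB} studied circuits of ReLU gates ending in an LTF gate. They observed that ReLU circuits behave very differently on real and on Boolean inputs. They then proved exponential lower bounds on Boolean inputs, up to large depths, under a hypothesis on the bottom layer only: its weights are bounded integers, and its weight vectors order the hypercube in a common way. Putting these two parts of their paper side by side suggests a question.
\begin{quote}
\emph{Suppose that a circuit has to be correct on inputs that are only nearly Boolean. Is this the same as asking for small integer weights in its bottom layer?}
\end{quote}
We answer yes, at every depth. Our subject is the bound on the integers, and the ordering condition plays no part.

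Much is known about reducing weights when the depth may grow. Goldmann, H{\aa}stad and Razborov \cite{GHR} showed that one extra layer makes all weights of a constant depth LTF circuit polynomial. Maass \cite{Maass} and Vardi and Shamir \cite{VS} reduce the weights of analog networks at the cost of a constant factor in the depth. At depth two, the bottom weights of an LTF circuit can be made small if the top weights are already small \cite{GHR}. Chattopadhyay and Mande \cite{CM} proved that in general they cannot. Our main theorem identifies the functions for which they can.

Inputs drawn from small boxes also appear in work on depth separation. Safran, Reichman and Valiant \cite{SRV} prove a lower bound for one hidden layer under an exponential bound on the weights. Safran \cite{Safran} and Zhu and Ren \cite{ZR} prove lower bounds with no bound on the weights. These results concern mean square approximation of a real valued target. A classifier needs only the right sign, and the values that it thresholds on different boxes may differ by arbitrary factors, so it need not approximate anything. The closest technique to ours is the translated line argument of Zhu and Ren. They control cancellation between nearly coincident ReLU gates by restricting the network to randomly shifted parallel lines. Lemma~\ref{lem:clusters} below is a local $L^1$ estimate based on the same idea.

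Throughout, circuits are layered, the output gate is an LTF gate, and every other gate is a ReLU or an LTF gate. The \emph{size} is the number of gates. The \emph{depth} is the number of layers of gates, so LTF-of-ReLU circuits have depth two. The \emph{bottom layer} is the one that reads the inputs. A circuit has \emph{bottom weight} $W$ if all weights and biases in that layer are integers of magnitude at most $W$. Unless so stated, weights are arbitrary real numbers. LTF-of-MAJ is the class of functions with LTF-of-LTF circuits of polynomial size and polynomial bottom weight. We freely use the $0/1$ valued gate $\one[\ell\ge0]$ in hidden layers, since the next layer can absorb the change. Logarithms are to base $2$.

\section{Statement and discussion of results}

\begin{definition}[Tolerance]
Let $0<\delta<1$. A circuit computes $f:\cube\to\{-1,1\}$ with \emph{tolerance} $\delta$ if, for every $x\in\cube$, it outputs $f(x)$ on the whole box $x+[-\delta,\delta]^n$.
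\end{definition}

No margin is required at the output gate, and there is no Lipschitz bound.

\paragraph{From small weights to tolerance.} This direction is elementary and is proved in Appendix~\ref{app:easy}.

\begin{prop}\label{prop:easy}
If $f$ has a circuit of depth $d\ge2$, size $s$ and bottom weight $W$, then it has a circuit of depth $d$ and size $O(sn)$ with tolerance $1/(12nW)$. Its bottom gates can be taken to be LTF gates that are constant on each box, or alternatively to be ReLU gates.
\end{prop}

\paragraph{From tolerance to small weights.} If every bottom gate kept its state on every box, we could simply round the weights. But tolerance is a property of the output alone. For example, a term $M(\one[\ell\ge0]-\one[\ell'\ge0])$ with $\ell\ge\ell'$ does no harm on a box where $f=1$, however large $M>0$ is and however close the two hyperplanes are. Rounding may exchange the hyperplanes and contribute $-M$.

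With two or more hidden layers, a circuit can detect an unsafe rounding and discard the result.

\begin{theorem}\label{thm:deep}
Let $d\ge3$. If $f$ has a circuit of depth $d$ and size $s$ with tolerance $\delta$, then it has a circuit of depth $d$, size $O(s^2n)$ and bottom weight $O(s^2n^2/\delta)$.
\end{theorem}

At depth two there is no layer in which to do this. Our main result is that almost the same bound still holds.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$, and for each $\epsilon\in(0,1]$ a constant $C_\epsilon$, with the following property. If $f$ has a circuit of depth two and size $s$ with tolerance $\delta$, then it has an LTF-of-LTF circuit of
\[
\text{size at most }\ C_\epsilon\,s^{c}\,n^{c/\epsilon}
\qquad\text{and bottom weight at most }\ C_\epsilon\,(sn)^{c}\,\delta^{-1-\epsilon}.
\]
\end{theorem}

In both theorems every new gate is a copy of an old gate or an LTF gate. On Boolean inputs an LTF gate can be replaced by two ReLU gates \cite[Appendix B]{MB}. In the bottom layer the replacement is $\one[\ell\ge0]=\relu(\ell+1)-\relu(\ell)$, which keeps the weights small. So the theorems hold within ReLU circuits as well as within LTF circuits. With Proposition~\ref{prop:easy} they answer our question.

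\begin{cor}\label{cor:class}
For every $d\ge2$, a family of Boolean functions has depth $d$ circuits of polynomial size and inverse polynomial tolerance if and only if it has depth $d$ circuits of polynomial size and polynomial bottom weight. For $d=2$ this class is LTF-of-MAJ, whether the hidden gates are ReLU or LTF gates.
\end{cor}

The conclusion cannot be extended to the top layer, since LTF-of-MAJ strictly contains the class in which both layers have polynomial weights \cite{GHR}.

Applying Proposition~\ref{prop:easy} after Theorem~\ref{thm:main} gives a normal form. Any $\delta$-tolerant LTF-of-ReLU circuit can be replaced by a polynomially larger LTF-of-LTF circuit in which \emph{every gate} is constant on every box of radius $\delta^{1+\epsilon}/\mathrm{poly}(s,n)$. Thus little is gained by letting gates switch inside the boxes and compensate for each other. In contrast, reproducing an LTF-of-ReLU circuit on all of $\R^n$ can take exponentially many LTF gates \cite{PS}.

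\paragraph{The exponent is optimal.} Split the input bits into two halves and view $f$ as a matrix. Its \emph{sign-rank} is the least rank of a real matrix with the same signs. A bottom gate of weight $W$ has at most $2nW+1$ distinct rows. As in \cite{FKLMSS}, a depth two circuit of size $S$ and bottom weight $W$ therefore has
\begin{equation}\label{eq:signrank}
\text{sign-rank}(f)\le 1+S(2nW+1).
\end{equation}
The hard function of \cite{MB} is the function $g$ of Chattopadhyay and Mande. It is an LTF gate (ODD-MAX-BIT) applied to $r$ equality tests, each comparing two strings of $b=r^{1/3}-\log r$ bits. Its sign-rank is at least $2^b/(16r)$; see \cite[Theorem 4.2]{CM}, restated as \cite[Theorem 2.6]{MB}.

\begin{cor}\label{cor:sharp}
The function $g$ has a depth two circuit of size $O(r)$ with tolerance $\Omega(2^{-b})$. Every depth two circuit of size $2^{o(b)}$ for $g$ has tolerance at most $2^{-(1-o(1))b}$. The factor $\delta^{-1-\epsilon}$ in Theorem~\ref{thm:main} cannot be replaced by $\delta^{-a}$ for any constant $a<1$.
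\end{cor}

\begin{proof}
With $E=\sum_{p=0}^{b-1}2^p(x_p-y_p)$, an equality test is $\one[E\ge-\frac12]-\one[E\ge\frac12]$. These gates are constant on boxes of radius $2^{-b-3}$, which gives the first statement. Since $n=2rb=2^{o(b)}$, Theorem~\ref{thm:main} and \eqref{eq:signrank} give $2^{b}\le 2^{o(b)}\delta^{-1-\epsilon}$ for every fixed $\epsilon$, which is the second. If the theorem held with $\delta^{-a}$, applying it to the first circuit would give $2^b\le2^{ab+o(b)}$.
\end{proof}

In the same way, Forster's bound \cite{Forster} of $2^{n/4}$ on the sign-rank of inner product modulo $2$ shows that depth two circuits of size $2^{o(n)}$ for it have tolerance at most $2^{-(1/4-o(1))n}$. We do not know whether Theorem~\ref{thm:main} holds with $\epsilon=0$ and polynomial size.

\section{Small bottom weights at depth three or more (Proof of Theorem~\ref{thm:deep})}

We start with two claims that are used for both theorems. Bottom gates with zero weight vector are constant, and we absorb them into the next layer. Let $\ell_j(z)=\langle w_j,z\rangle+b_j$ be the arguments of the remaining bottom gates.

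\begin{claim}\label{cl:direction}
There are $v\in[-1,1]^n$ and affine functions $u_j:\R^n\to\R$, with linear coefficients of magnitude at most $2s$, such that $\langle w_j,v\rangle\ne0$ and
\[
\ell_j(y+\tau v)=\langle w_j,v\rangle\,(\tau-u_j(y))\qquad\text{for all } j,\ y\in\R^n,\ \tau\in\R .
\]
\end{claim}

\begin{proof}
Choose $v$ uniformly. Conditioning on all coordinates except one on which $w_j$ has largest magnitude shows that $|\langle w_j,v\rangle|<\|w_j\|_\infty/(2s)$ has probability at most $1/(2s)$. So some $v$ avoids all these events. Put $u_j=-\ell_j/\langle w_j,v\rangle$.
\end{proof}

Thus gate $j$ switches at time $u_j(y)$ on the line $y+\tau v$. The next claim is standard; compare \cite{Maass}.

\begin{claim}\label{cl:gadget}
Let $\xi>0$, let $W_0\ge1$ be an integer, and let $u$ be an affine function whose linear coefficients are integer multiples of $\xi$ of magnitude at most $W_0\xi$. Let $\theta(x)$ be the indicator of a strict or weak inequality between $u(x)$ and a constant. On $\cube$, the products of $\theta$ with polynomials of degree at most $r$ all lie in the span of at most $(n+1)^r$ LTF gates with integer weights and biases of magnitude $O((r+1)nW_0)$.
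\end{claim}

\begin{proof}
On the hypercube $\theta=\one[\langle w,x\rangle+b\ge0]$ for integers $|w_p|\le W_0$ and $|b|\le nW_0+1$. The products are spanned by the functions $\theta(x)\prod_{p\in S}\one[x_p=1]$ with $|S|\le r$. Each of these equals $\one[\langle w,x\rangle+b+(nW_0+1)\sum_{p\in S}(x_p-1)\ge0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Round the linear coefficients of $u_j$ to the nearest multiples of $\delta/(4sn)$. The result $\tilde u_j$ is within $\delta/(8s)$ of $u_j$ on the hypercube. For $a=0,\dots,s$ put $\tau_a=a\delta/s$ and
\[
U_a(x)=\sum_j\one\big[\,|\tilde u_j(x)-\tau_a|\le\delta/(4s)\,\big].
\]
Each $j$ is counted for at most one $a$. So for every $x$ there is an $a$ with $U_a(x)=0$.

If $U_a(x)=0$, then $\tau_a-\tilde u_j(x)$ and $\tau_a-u_j(x)$ are nonzero and have the same sign for all $j$. Comparing $\tilde u_j(x)$ with $\tau_a$ then gives $\one[\ell_j(x+\tau_av)\ge0]$. Up to an additive constant, the output of gate $j$ at $x+\tau_av$ is this indicator times an affine function of $x$. By Claim~\ref{cl:gadget}, a new bottom layer of $O(s^2n)$ LTF gates of weight $O(s^2n^2/\delta)$ supplies all these expressions, and all the $U_a$, as affine combinations.

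For each $a$ feed the expressions into a separate copy of layers $2,\dots,d-1$ of the circuit. Add one LTF gate to each of these layers to carry $\one[U_a\ge1]$. From the argument of every copied gate in layer $d-1$, subtract a large multiple of $U_a$ if $d=3$, and of $\one[U_a\ge1]$ if $d>3$. When $U_a\ge1$ these gates all output their minimum value, so the argument of the old output gate, evaluated on copy $a$, is a fixed constant. Subtract that constant times $\one[U_a\ge1]$ and call the result $R_a(x)$.

If $U_a(x)\ge1$ then $R_a(x)=0$. If $U_a(x)=0$ then $R_a(x)$ is the argument of the old output gate at $x+\tau_av$, which is nonnegative for $f(x)=1$ and negative for $f(x)=-1$. The second case occurs for some $a$. Hence an LTF gate with argument $\sum_aR_a$ computes $f$.
\end{proof}

\section{Small bottom weights at depth two (Proof of Theorem~\ref{thm:main})}

The argument of the output gate has the sign $f(x)$ on the whole box around $x$, so any average over the box has this sign too. With a suitable kernel, the average of one gate along a line is a smooth piecewise polynomial function of its switching time. We keep the polynomial pieces exactly, and use rounded weights only to select a piece. A wrong selection then costs little, because adjacent pieces agree to high order.

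Two things remain to be handled. First, the error must be small compared with the output, even when large gates nearly cancel. This is the purpose of Lemma~\ref{lem:clusters}. Second, a very large gate at the edge of the support of the kernel can overwhelm everything else. For this we use a sequence of shrinking kernels and combine their results in order of priority.

\paragraph{Preliminary reductions.} On the hypercube each bottom gate is an affine combination of the functions $\one[\ell_j\ge0]$ and $\one[\ell_j\ge0]\one[x_p=1]$. These are LTF gates, so by Lemma~\ref{lem:cramer} in Appendix~\ref{app:cramer} they have integer weights and biases of magnitude at most $(n+1)!$. This proves the theorem when $1/\delta\ge(n+1)!$. We may therefore assume that $\log(1/\delta)=O(n^2)$.

Take $v$ and the $u_j$ from Claim~\ref{cl:direction}. For each $y$ and all but finitely many $\tau$, the argument of the output gate at $y+\tau v$ equals
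\begin{equation}\label{eq:G}
G(y,\tau)=A(y,\tau)+\sum_j\one[\tau>u_j(y)]\,L_j(y,\tau),
\end{equation}
where $A$ and the $L_j$ are affine in $(y,\tau)$. There are at most $s$ terms in the sum, and by combining terms we make the $u_j$ distinct. For a set $C$ of indices write
\[
L_C=\sum_{j\in C}L_j,\qquad G_C=\sum_{j\in C}\one[\tau>u_j(y)]\,L_j .
\]

\begin{lemma}\label{lem:clusters}
Let $G$ be as in \eqref{eq:G}, let $\rho,\gamma\in(0,1]$, and put $\kappa=\gamma/(10ns^2)$ and $\nu=\kappa^3/(36s)$. The indices can be partitioned into \emph{clusters} $C$, each with a representative $u_C\in\{u_j:j\in C\}$ and a \emph{strength} $S_C\ge0$, and shifts $e_0,\dots,e_n\in[-\gamma,\gamma]^n$ can be chosen, so that the following hold.
\begin{enumerate}
\item[(a)] If $y\in[-2,2]^n$ and $j\in C$, then $|u_j(y)-u_C(y)|\le(s-1)\rho$.
\item[(b)] If $y\in[-2,2]^n$, $r\ge\rho$ and $z$ is a real number with $|z-u_C(y)|\le r$, then
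\[
\int_\R\big|G_C(y,\tau)-\one[\tau>z]L_C(y,\tau)\big|\dt\le s^3(r/\rho)^2S_C .
\]
If $S_C=0$ then $G_C$ vanishes identically.
\item[(c)] For every $x\in\cube$ there is an $a$ such that $y=x+e_a$ satisfies
\[
\int_{|\tau-u_C(y)|\le2s\rho}|G(y,\tau)|\dt\ge\nu S_C\qquad\text{for every cluster } C.
\]
\end{enumerate}
\end{lemma}

It is important that $S_C$ does not depend on $x$ and that $\nu$ does not depend on $\rho$. We first deduce the theorem and then prove the lemma.

\paragraph{Parameters.} Let $k=\lceil3/\epsilon\rceil$. Let $\chi$ be the polynomial of degree $2k-1$ with $\chi(0)=0$ and $\chi(1)=1$ whose derivative is a multiple of $z^{k-1}(1-z)^{k-1}$. It is increasing on $[0,1]$, and for some constant $c_k\ge1$,
\begin{equation}\label{eq:chi}
|\chi(z)|+|1-\chi(1+z)|\le c_k|z|^k\qquad\text{for }|z|\le1 .
\end{equation}
Let $K=C'_k(sn)^3$, where the integer $C'_k\ge5$ will be fixed at the end. Put
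\[
\Delta=\frac{\delta}{4Ks},\qquad\gamma=\frac{\Delta}{2sn},\qquad
\rho=\frac{\Delta}{2s}\left(\frac{\nu}{64c_k(n+1)s^4}\right)^{1/k},
\]
with $\nu$ determined by $\gamma$ as in the lemma. Then
\begin{equation}\label{eq:rho}
2s\rho\le\Delta,\qquad 32c_ks^3\left(\frac{s\rho}{\Delta}\right)^k\le\frac{\nu}{2s(n+1)},\qquad
\frac1\rho\le O_k(1)\,(snK)^{O(1)}\,\delta^{-1-3/k},
\end{equation}
where the exponent $O(1)$ is absolute.

Apply the lemma and omit the clusters of strength zero. Number the others $1,\dots,m$ so that their strengths satisfy $S_1\ge\dots\ge S_m>0$. Write $G^l$, $L^l$, $u^l$ for $G_C$, $L_C$, $u_C$ when $C$ is cluster $l$. Thus $G=A+\sum_lG^l$ and $m\le s$.

Round the linear coefficients of $u^l$ to the nearest multiples of $\rho/n$. The result $\tilde u^l$ is within $\rho$ of $u^l$ on $[-2,2]^n$. Put $\theta_l(x)=\one[\tilde u^l(x)<0]$.

Until the proof of the lemma, $x$ is a vertex of the hypercube and $y$ is one of the points $x+e_a$. Then $|u^l(y)-u^l(x)|\le2sn\gamma=\Delta$, and so
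\begin{equation}\label{eq:window}
J_l(y):=\{\tau:|\tau-u^l(y)|\le2s\rho\}\ \subseteq\ \{\tau:|\tau-u^l(x)|\le2\Delta\}.
\end{equation}
By (a), all switching times of cluster $l$ at $y$ are within $s\rho$ of $\tilde u^l(y)$. Every point within $s\rho$ of $\tilde u^l(y)$ lies in $J_l(y)$.

\paragraph{The new bottom layer.} Let $\mathcal V$ be the space of functions on $\cube$ spanned by the products of a polynomial of degree at most $2k+1$ with one of the functions
\[
1,\qquad\theta_l(x),\qquad\one[\tilde u^l(x+e_a)\ge t\Delta]
\qquad(1\le l\le m,\ \ 0\le a\le n,\ \ t\in\mathbb Z,\ |t|\le2Ks).
\]
Apply Claim~\ref{cl:gadget} with $W_0=\lceil2sn/\rho\rceil$. By \eqref{eq:rho}, $\mathcal V$ lies in the span of a set of LTF gates whose number and weights are within the bounds of the theorem. It remains to find $F\in\mathcal V$ with $f(x)F(x)>0$ for all $x$.

We will also use the subspace $\mathcal V_0\subseteq\mathcal V$ spanned by $1$, $x_p$, $\theta_l$ and $\theta_lx_p$. These are at most $D=(s+1)(n+1)$ functions with values in $\{0,\pm1\}$. Note that $D$ does not depend on $K$.

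\paragraph{The kernels.} For $1\le i\le m+1$ let $N_i=2K(m+1-i)$. For $i\le m$ and $t\in\mathbb Z$ let
\[
\lambda_{i,t}=\begin{cases}\min\{1,\,2^{N_i-K-|t|}\}&\text{if }|t|<N_i,\\0&\text{otherwise,}\end{cases}
\qquad
P_{i,t}(\tau)=\lambda_{i,t}+(\lambda_{i,t+1}-\lambda_{i,t})\,\chi(\tau/\Delta-t).
\]
Define $\psi_i=P_{i,t}$ on $[t\Delta,(t+1)\Delta]$. On this interval $\psi_i$ lies between $\lambda_{i,t}$ and $\lambda_{i,t+1}$. So $0\le\psi_i\le1$, and $\psi_i$ is supported in $[-N_i\Delta,N_i\Delta]\subseteq[-\delta/2,\delta/2]$. The definition gives
\begin{equation}\label{eq:slow}
\lambda_{i,t'}\le2^{|t-t'|}\,(\lambda_{i,t}+2^{-K})\qquad\text{for all }t,t'.
\end{equation}
With $t_0=\lfloor u^l(x)/\Delta\rfloor$, put
\[
\omega_{il}(x)=\min\{\lambda_{i,t}:t_0-2\le t\le t_0+3\}.
\]
By \eqref{eq:window}, $\psi_i\ge\omega_{il}(x)$ on $J_l(y)$. By \eqref{eq:slow}, each of the six numbers in this minimum is at most $32(\omega_{il}(x)+2^{-K})$.

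The average that we would like to compute is
\[
\Lambda_i(x)=\sum_{a=0}^n\int\psi_i(\tau)\,G(x+e_a,\tau)\dt .
\]
On the support of $\psi_i$ we have $\|e_a+\tau v\|_\infty\le\delta$. Tolerance therefore gives $f(x)G(x+e_a,\tau)\ge0$ for almost all such $\tau$. Together with (c) this yields
\begin{equation}\label{eq:signal}
f(x)\Lambda_i(x)=\sum_{a=0}^n\int\psi_i(\tau)\,|G(x+e_a,\tau)|\dt\ \ge\ \nu\,\omega_{il}(x)\,S_l\qquad\text{for every }l.
\end{equation}

\begin{claim}\label{cl:round}
For all $i,l\le m$ and all $a$ there is $\Phi_{ila}\in\mathcal V$ such that, for all $x$,
\[
\left|\Phi_{ila}(x)-\int\psi_i(\tau)\,G^l(x+e_a,\tau)\dt\right|\le\frac{\nu\,(\omega_{il}(x)+2^{-K})\,S_l}{2s(n+1)} .
\]
\end{claim}

\begin{proof}
Let $y=x+e_a$, $z=\tilde u^l(y)$ and $t=\lfloor z/\Delta\rfloor$. With $j$ running over cluster $l$, define
\[
\Phi_{ila}(x)=\sum_j\left(\int_{u_j(y)}^{t\Delta}P_{i,t}(\tau)L_j(y,\tau)\dt+\int_{t\Delta}^\infty\psi_i(\tau)L_j(y,\tau)\dt\right),
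\]
where the integrals are oriented. For fixed $t$ the right side is a polynomial in $x$ of degree at most $2k+1$. It is the same polynomial for all $t\ge N_i$, and also for all $t<-N_i$. Hence $\Phi_{ila}\in\mathcal V$.

Since $P_{i,t}=\psi_i$ between $t\Delta$ and $z$, we may replace $t\Delta$ by $z$ in both integrals. The error is therefore
\[
\sum_j\int_{u_j(y)}^{z}(P_{i,t}-\psi_i)\,L_j\dt=\int_\R(P_{i,t}-\psi_i)\,\big(G^l-\one[\tau>z]L^l\big)\dt .
\]
The second factor vanishes unless $|\tau-z|\le s\rho$. By (b) with $r=\rho$, its $L^1$ norm is at most $s^3S_l$.

If $|\tau-z|\le s\rho$, then either $\psi_i(\tau)=P_{i,t}(\tau)$, or $\tau$ belongs to an adjacent piece and is within $s\rho$ of the common endpoint. By \eqref{eq:window}, both pieces involve only the six numbers that define $\omega_{il}(x)$. So \eqref{eq:chi} bounds the first factor by $32c_k(s\rho/\Delta)^k(\omega_{il}(x)+2^{-K})$. Now use \eqref{eq:rho}.
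\end{proof}

\paragraph{One function for each level.} By \eqref{eq:signal}, the part of the error proportional to $\omega_{il}$ is harmless. The part $2^{-K}S_l$ is not, because the strengths may differ by arbitrary factors. We will trust the kernel $\psi_i$ only at vertices where clusters $1,\dots,i-1$ miss its support.

Say that cluster $l$ is \emph{near} $x$ if $|u^l(x)|\le(N_{l+1}+2)\Delta$. The \emph{level} $\iota(x)$ is the least $l$ such that cluster $l$ is near $x$, or $m+1$ if there is none. Put
\[
B=\frac{68(n+1)s^4}{\nu\rho^2}.
\]

\begin{claim}\label{cl:levels}
For each $1\le i\le m+1$ there are $H_i\in\mathcal V_0$ and $E_i\in\mathcal V$, with $|E_i|\le B$ on the whole hypercube, such that
\begin{equation}\label{eq:levels}
f(x)\,\big(H_i(x)+E_i(x)\big)\ \ge\ \begin{cases}1&\text{if }\iota(x)=i,\\-2^{1-K}&\text{if }\iota(x)>i.\end{cases}
\end{equation}
\end{claim}

\begin{proof}
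For $i\le m$ define
\begin{align*}
H_i(x)&=\frac4{\nu S_i}\sum_{a=0}^n\int\psi_i(\tau)\Big(A+\sum_{l=1}^m\theta_l(x)L^l\Big)(x+e_a,\tau)\dt,\\
E_i(x)&=\frac4{\nu S_i}\sum_{a=0}^n\sum_{l\ge i}\Big(\Phi_{ila}(x)-\theta_l(x)\int\psi_i(\tau)L^l(x+e_a,\tau)\dt\Big).
\end{align*}
These lie in $\mathcal V_0$ and $\mathcal V$ respectively.

To bound $E_i$, consider $\int\psi_i\,(G^l-\theta_lL^l)\dt$ at $y=x+e_a$. If $|u^l(x)|\ge2$, the integrand vanishes by \eqref{eq:window}. Otherwise apply (b) with $r=4$, taking $z=-1$ if $\theta_l(x)=1$ and $z=1$ if $\theta_l(x)=0$. This bounds the integral in absolute value by $16s^3S_l/\rho^2$. By Claim~\ref{cl:round}, each summand of $E_i$ thus has magnitude at most $17s^3S_l/\rho^2$. Since $S_l\le S_i$ for $l\ge i$, we get $|E_i|\le B$.

Now suppose that $\iota(x)\ge i$, and let $l<i$. Cluster $l$ is not near $x$. By \eqref{eq:window}, its switching times at each $x+e_a$ have magnitude greater than $N_{l+1}\Delta\ge N_i\Delta$. They all have the sign of $u^l(x)$, which is also the sign of $\tilde u^l(x)$. Hence $G^l=\theta_l(x)L^l$ on the support of $\psi_i$, and these clusters are accounted for exactly by $H_i$. Summing Claim~\ref{cl:round} over $a$ and $l\ge i$, and using \eqref{eq:signal}, we obtain
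\[
\Big|\frac{\nu S_i}4\big(H_i(x)+E_i(x)\big)-\Lambda_i(x)\Big|\le\frac12f(x)\Lambda_i(x)+\frac12\,2^{-K}\nu S_i .
\]
Using \eqref{eq:signal} again, with $l=i$,
\[
f(x)\big(H_i(x)+E_i(x)\big)\ \ge\ \frac{2f(x)\Lambda_i(x)}{\nu S_i}-2^{1-K}\ \ge\ 2\omega_{ii}(x)-2^{1-K}.
\]
This gives the second case of \eqref{eq:levels}. If $\iota(x)=i$, the six indices that define $\omega_{ii}(x)$ satisfy $|t|\le N_{i+1}+5\le N_i-K$. Then $\omega_{ii}(x)=1$, which gives the first case.

Finally let $i=m+1$, and consider $H(x)=(A+\sum_l\theta_l(x)L^l)(x,0)$, which lies in $\mathcal V_0$. If $\iota(x)=m+1$, then $G(x,\cdot)$ is affine on a short interval centred at $0$, and $H(x)$ is its average there. So $H(x)\ge0$ if $f(x)=1$, and $H(x)<0$ if $f(x)=-1$. There are finitely many $x$, so adding a small positive constant to $H$ and rescaling gives a suitable $H_{m+1}$. Take $E_{m+1}=0$.
\end{proof}

\paragraph{Combining the levels.} We have no bound on the $H_i$, so we replace them. Keep $E_i$ fixed and regard \eqref{eq:levels} as a system of linear inequalities in the at most $D$ coefficients of $H_i$. The system is feasible, its matrix has entries in $\{0,\pm1\}$, and its right sides have magnitude at most $B+1$. By Lemma~\ref{lem:cramer} it has a solution $H_i'$ whose coefficients have magnitude at most $D!\,(B+1)$. Then $F_i=H_i'+E_i$ satisfies the bounds in \eqref{eq:levels}, and on the whole hypercube
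\[
|F_i|\le T:=D\cdot D!\,(B+1)+B .
\]
As in the usual simulation of a decision list by a threshold gate, put
\[
F=\sum_{i=1}^{m+1}(4T)^{-i}F_i\ \in\ \mathcal V .
\]
For a vertex $x$ of level $\iota$,
\[
(4T)^{\iota}f(x)F(x)\ \ge\ 1-\sum_{i>\iota}(4T)^{\iota-i}\,T-\sum_{i<\iota}(4T)^{\iota-i}\,2^{1-K}\ \ge\ 1-\frac13-s(4T)^s2^{1-K}.
\]
This is positive provided that
\begin{equation}\label{eq:K}
K\ge2+\log s+s\log(4T).
\end{equation}
Our parameters give $\log B=O_k(1)+O(\log(snK/\delta))$. Also $\log(1/\delta)=O(n^2)$ and $\log(D\cdot D!)=O((sn)^2)$. So the right side of \eqref{eq:K} is $O_k((sn)^3)+O(s\log K)$, with constants that do not depend on $C_k'$. Hence \eqref{eq:K} holds for $K=C_k'(sn)^3$ once $C'_k$ is large enough in terms of $k$. This proves Theorem~\ref{thm:main}, given Lemma~\ref{lem:clusters}.

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
For an affine function $u$ on $\R^n$, let $\|u\|$ be the maximum of $|u|$ on $[-2,2]^n$. The distance between two sets of indices is the least value of $\|u_i-u_j\|$ with $i$ in one set and $j$ in the other.

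\medskip\noindent\textbf{The clusters.} We run single linkage clustering. Start with singleton classes $Q=\{j\}$, with representatives $u_Q=u_j$. While two classes are at distance at most $\rho$, merge a closest pair $P,Q$ and give the union the representative $u_P$. Record $Q$ as a \emph{block}. Its \emph{scale} $h_Q$ is the distance between $P$ and $Q$, and its \emph{partner} is $u_Q^*=u_P$. The final classes are the clusters. They are also recorded as blocks, with scale $\rho$. A cluster $C$ thus contains $|C|$ blocks, including itself.

The merging distances are positive and never decrease. Hence for every block $Q$,
\begin{equation}\label{eq:block}
\|u_i-u_j\|\ge h_Q\quad(i\in Q,\ j\notin Q),\qquad\quad\|u_j-u_Q\|\le(s-1)h_Q\quad(j\in Q).
\end{equation}
For the same reason $\|u_Q^*-u_Q\|\le(s-1)h_Q$ when $Q$ has a partner. Part (a) is a case of \eqref{eq:block}.

Write
\[
L_Q(y,\tau)=\alpha_Q\,(\tau-u_Q(y))+\beta_Q(y),
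\]
with $\alpha_Q\in\R$ and $\beta_Q$ affine. Define
\[
\sigma_Q=h_Q^2|\alpha_Q|+h_Q\|\beta_Q\|,\qquad S_C=\max\{\sigma_Q: Q\subseteq C\text{ a block}\}.
\]

\medskip\noindent\textbf{Proof of (b).} At each merge we have
\[
\one[\tau>u_P]L_P+\one[\tau>u_Q]L_Q=\one[\tau>u_P]L_{P\cup Q}+\big(\one[\tau>u_Q]-\one[\tau>u^*_Q]\big)L_Q .
\]
Summing over the merges inside a cluster $C$ gives
\[
G_C=\one[\tau>u_C]L_C+\sum_{\text{blocks }Q\subsetneq C}\big(\one[\tau>u_Q]-\one[\tau>u_Q^*]\big)L_Q .
\]
In particular $G_C=0$ if $S_C=0$. Fix $y\in[-2,2]^n$. The term for $Q\subsetneq C$ is supported on an interval of length at most $sh_Q$ with endpoint $u_Q(y)$. Its $L^1$ norm is therefore at most $sh_Q(sh_Q|\alpha_Q|+\|\beta_Q\|)\le s^2\sigma_Q$. Similarly $(\one[\tau>u_C]-\one[\tau>z])L_C$ has norm at most $(r/\rho)^2\sigma_C$. The total is at most $((r/\rho)^2+(s-1)s^2)S_C\le s^3(r/\rho)^2S_C$.

\medskip\noindent\textbf{The shifts.} Call $y$ \emph{good} if $|u(y)|\ge\kappa\|u\|$ for every function $u$ of the form $u_i-u_j$ with $i<j$, or $\beta_Q$. There are at most $s^2$ such functions.

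Fix one of them and a vertex $x$, and let $e$ be uniform in $[-\gamma,\gamma]^n$. Let $\mu$ be the largest magnitude of a linear coefficient of $u$, so that $\|u\|\le|u(x)|+3n\mu$. If $|u(x)|\ge2n\mu$, then always $|u(x+e)|\ge|u(x)|/2\ge\|u\|/5\ge\kappa\|u\|$. Otherwise $\|u\|<5n\mu$. Conditioning on all coordinates of $e$ except one with coefficient $\pm\mu$ then gives
\[
\Pr\big[\,|u(x+e)|<\kappa\|u\|\,\big]\le\frac{\kappa\|u\|}{\gamma\mu}\le\frac{5n\kappa}{\gamma}=\frac1{2s^2}.
\]
So $x+e$ is good with probability at least $1/2$. For $n+1$ independent shifts, the probability that some vertex has no good shift is at most $2^n\cdot2^{-n-1}<1$. Fix $e_0,\dots,e_n$ so that every vertex has one.

\medskip\noindent\textbf{Proof of (c).} Let $y=x+e_a$ be good, let $Q\subseteq C$ be a block, and put $h=h_Q$ and $\eta=\kappa h/2$. Let
\[
U=\bigcup_{j\in Q}[u_j(y)-\eta,\ u_j(y)+\eta],\qquad M=\int_U|G(y,\tau)|\dt .
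\]
By \eqref{eq:block} and goodness, $U$ contains no point $u_j(y)$ with $j\notin Q$. Every point of $U$ is within $sh$ of $u_Q(y)$, and hence within $2s\rho$ of $u_C(y)$. It therefore suffices to prove $M\ge\nu\sigma_Q$.

Let $I$ be a connected component of $U$, and let $I^-$ and $I^+$ be its first and last subintervals of length $\eta$. Their interiors are disjoint and contain no switching time. So on these interiors $G(y,\cdot)$ agrees with affine functions $g_I^-$ and $g_I^+$ of $\tau$. The difference $g_I^+-g_I^-$ is the sum of the $L_j(y,\cdot)$ with $u_j(y)\in I$, and all these $j$ belong to $Q$. Consequently
\[
L_Q(y,\cdot)=\sum_I(g_I^+-g_I^-).
\]
An affine function with $L^1$ norm $M'$ on an interval of length $\eta$ has magnitude at most $M'/\eta$ at the midpoint, and slope of magnitude at most $4M'/\eta^2$. Apply this to each $g_I^\pm$, extrapolate to $\tau=u_Q(y)$, and add. This gives
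\[
|\alpha_Q|\le\frac{4M}{\eta^2}=\frac{16M}{\kappa^2h^2},\qquad
|\beta_Q(y)|\le\frac M\eta+\frac{4M}{\eta^2}\,sh\le\frac{20sM}{\kappa^2h}.
\]
Since $y$ is good, $\|\beta_Q\|\le|\beta_Q(y)|/\kappa$. Hence
\[
\sigma_Q\le\frac{16M}{\kappa^2}+\frac{20sM}{\kappa^3}\le\frac{36sM}{\kappa^3}=\frac M\nu .\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:easy}}\label{app:easy}

Let $\ell$ be the argument of a bottom gate, so that $|\ell|\le(n+1)W$ on the hypercube. There the output of the gate is an affine combination of $\one[\ell\ge0]$ and the $n$ functions
\[
\one[\ell(x)\ge0]\,\one[x_p=1]=\one[\ell(x)+(n+1)W(x_p-1)\ge0].
\]
Use these LTF gates as the new bottom layer, and let the second layer form the affine combinations. Each new gate has an integer valued argument on the hypercube, and the magnitudes of its weights sum to at most $3nW$.

Add $1/2$ to each bias. The gates are unchanged on the hypercube, and their arguments $\ell'$ now have magnitude at least $1/2$ there. Moving each input by at most $1/(12nW)$ changes $\ell'$ by at most $1/4$. So every new gate, and hence the whole circuit, is constant on each box. On the boxes we also have $\one[\ell'\ge0]=2\relu(\ell'+\frac14)-2\relu(\ell'-\frac14)$, which gives the version with ReLU gates. \qed

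\section{Small solutions of linear inequalities}\label{app:cramer}

The following is the classical argument for bounding the weights of a threshold gate \cite{MTT}. We need it with real right sides.

\begin{lemma}\label{lem:cramer}
Let $Z$ be a matrix with at most $D$ columns and entries in $\{0,\pm1\}$, and let $b$ be a real vector. If $Zc\ge b$ has a solution, then it has one with $\|c\|_\infty\le D!\,\|b\|_\infty$. If moreover $b$ is the all ones vector, then it has an integer solution with $\|c\|_\infty\le D!$.
\end{lemma}

\begin{proof}
A minimal face of the nonempty polyhedron $\{c:Zc\ge b\}$ is the full solution set of a subsystem of equations $Z'c=b'$. Choose a largest nonsingular square submatrix of $Z'$, set the other variables to zero, and solve by Cramer's rule. The common denominator is a nonzero integer, and every numerator has magnitude at most $D!\,\|b\|_\infty$. If $b$ is the all ones vector, multiply this solution by the magnitude of the denominator.
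\end{proof}

\end{document}
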